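# Approximately Fair and Efficient Multi-Resource Allocation with Polylogarithmic Disruption per Arrival or Departure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users join and leave a computing cluster continually, and restoring a fair allocation means killing or moving running tasks. We ask how much of this is necessary with heterogeneous servers, placement constraints and divisible tasks. Consider $K$ fixed servers, $M$ resource types, and at most $N$ users at a time, with bounded integer weights. Exact Pareto optimality with sharing incentive can force one event to disrupt $\Omega(N)$ users. Our main result is that an arbitrarily small tolerance $\varepsilon$ makes this number polylogarithmic. We give a deterministic mechanism which changes the allocations of $O(\varepsilon^{-5}\log^4(KMN/\varepsilon))$ users at each event, in the worst case. It always maintains an approximate market equilibrium, and hence envy-freeness, sharing incentive and Pareto optimality up to a factor $1+O(\varepsilon)$. The result extends to all concave homogeneous utilities. Any deterministic mechanism maintaining such an equilibrium must sometimes disrupt $\Omega(\varepsilon^{-1}\log(\varepsilon N))$ users, when $M$ may be logarithmic. We also classify the server-based $\alpha$PF-VDS mechanisms, $\alpha\ge1$, by the amount of work they must migrate. For $\alpha=1$, accuracy $\varepsilon$ can be maintained by migrating $O(\varepsilon^{-1}\log^2N)$ users' worth of tasks per event, and $\Omega(1/\varepsilon)$ is necessary. For every $\alpha>1$, and for Per-Server Dominant Share Fairness, even a small constant accuracy requires $\Omega(N)$.

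## 1 Introduction

Fair allocation of multiple resources is usually posed as a static problem. Dominant Resource Fairness (DRF) [2] solves it for one resource-pool, and DRFH [3], TSF [4] and PS-DSF [5] extend DRF to heterogeneous servers. Khamse-Ashari, Lambadaris, Kesidis, Urgaonkar and Zhao [1] embed PS-DSF in a family of server-based mechanisms, $\alpha$PF-VDS. Every member with $\alpha\ge1$ is envy-free and bottleneck fair and provides sharing incentive. The member $\alpha=1$ is proportional fairness, which is also Pareto optimal.

One motivation in [1] is *churn*: the sets of active users and servers keep changing. The experiments there recompute the allocation periodically and whenever a job leaves. However, putting a new allocation into effect means terminating or migrating tasks [6]. This cost is paid however quickly the allocation is computed.

For a *single resource* the cost is well understood. Disrupting $O(1/\varepsilon)$ users per arrival suffices to give everybody a $1-\varepsilon$ fraction of an equal share [7]. In a *heterogeneous cluster*, a newcomer displaces some users onto other servers, where they displace others. With *multiple resources* this chain can branch and grow, since a task which moves releases and claims several resources at once. It is not clear that the repair can be confined to a few users, let alone at every event of an unbounded sequence.

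We show that it can. It is enough to spend a fixed budget after every event on the most profitable changes, even when the allocation is already acceptable.

### 1.1 Contributions

The following statements assume divisible tasks, bounded integer weights, and a known bound $N$ on the number of users present.

- For fixed servers, we maintain an approximate market equilibrium while disrupting $O(\varepsilon^{-5}\log^4(KMN/\varepsilon))$ users at each event. The bound is not amortized, holds against an adaptive adversary, and does not depend on demands or capacities (Section 3).
- We maintain $\alpha$PF-VDS with $\alpha=1$ to accuracy $\varepsilon$ with migration $O(\varepsilon^{-1}\log^2N)$ at each event, independently of $K$ and $M$. Small servers may also join and leave, if the capacity available to each user varies by at most a polynomial factor (Section 4).
- We show that deterministic mechanisms need $\Omega(\varepsilon^{-1}\log(\varepsilon N))$ disruptions, with logarithmically many resource types, and migration $\Omega(1/\varepsilon)$, with two (Section 5.1).
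- We show that every member of the family with $\alpha>1$, including PS-DSF, needs migration $\Omega(N)$ per event at some constant accuracy depending on $\alpha$ (Section 5.2).

### 1.2 Related Work

**Dynamic fair division.** Kash, Procaccia and Shah [8] show that envy-freeness conflicts with a dynamic form of Pareto optimality when allocations are irrevocable. Friedman, Psomas and Vardi [7], [9] introduced a limit on the number of disrupted users, for one resource and then for one multi-resource pool. Im, Moseley, Munagala and Pruhs [10] study weighted users sharing a resource. We use the same cost measure. We know of no earlier polylogarithmic worst-case bound for maintaining approximate market equilibria with multi-resource demands.

**Algorithms with recourse.** Amortized bounds are known for online matching [11], and competitive bounds for changing packing and covering constraints [12]. Worst-case polylogarithmic bounds are known for locally fair graph orientations [13]. In our terms these have one resource, identical demands and two eligible users per server, so that a repair follows a short path.

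**Techniques.** Spending a fixed number of greedy steps per update is the idea of Berglin and Brodal's orientation algorithm [14]. Our Lemma 1 is a multiplicative form of the averaging argument for the cup game of Dietz and Sleator [15]. Prices exponential in the load come from online routing [16], and the link between logarithmic welfare and market equilibrium is due to Eisenberg [17]. In a cup game, emptying one cup does not fill the others, whereas here one move changes prices for everybody. Our main step is to show that convexity controls this interaction.

## 2 Model and background work

We follow [1]. Server $i$ has capacity $c_{i,r}$ of resource $r$ and a set $\mathcal N_i$ of eligible users. User $n$ has weight $\phi_n$ and needs $d_{n,r}\ge0$ of resource $r$ per task. An allocation gives it $x_{n,i}\ge0$ tasks on each eligible server, and $x_n=\sum_ix_{n,i}$ in total. It is feasible if $\sum_nx_{n,i}d_{n,r}\le c_{i,r}$ for all $i,r$.

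Let $\gamma_{n,i}=\min_{r:d_{n,r}>0}c_{i,r}/d_{n,r}>0$ for $n\in\mathcal N_i$, and let $\gamma_n>0$ be the sum of $\gamma_{n,i}$ over the eligible servers. Logarithms are natural unless a base is shown.

### 2.1 Server-based allocation

The weighted virtual dominant share of user $n$ at server $i$ is $\tilde s_{n,i}=x_n/(\phi_n\gamma_{n,i})$. Under $\alpha$PF-VDS each server maximizes its own utility, whose derivative with respect to $x_{n,i}$ is
$$m_{n,i}=\gamma_{n,i}^{-1}\tilde s_{n,i}^{-\alpha}.$$
If $\lambda_{i,r}\ge0$ is the price of the whole of resource $r$ at server $i$, then one task costs $\pi_{n,i}=\sum_{r:d_{n,r}>0}\lambda_{i,r}d_{n,r}/c_{i,r}$.

**Definition 1.** A feasible allocation with all $x_n>0$ satisfies *$\alpha$PF-VDS to accuracy $\varepsilon$* if there are prices, zero on unsaturated resources, such that for every $i$ and $n\in\mathcal N_i$,
$$m_{n,i}\le(1+\varepsilon)\pi_{n,i},\qquad\text{and}\qquad \pi_{n,i}\le(1+\varepsilon)m_{n,i}\ \text{ if }x_{n,i}>0. \tag{1}$$
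It satisfies *PS-DSF ($\alpha=\infty$) to accuracy $\varepsilon$* if, for every $i$ and $n\in\mathcal N_i$, server $i$ has a saturated resource $r$ with $d_{n,r}>0$ such that $\tilde s_{n',i}\le(1+\varepsilon)\tilde s_{n,i}$ whenever $x_{n',i}d_{n',r}>0$. We say that $r$ *blocks* $n$.

For $\varepsilon=0$ these are the KKT conditions of [1] and the characterization in [5, Theorem 1].

### 2.2 Existing challenges under churn

The cluster starts with no users. An *event* is the arrival or departure of one user, and may depend on all earlier allocations. Servers are fixed except in Section 4. Weights are integers between $1$ and $\omega$, and the total weight present never exceeds $W\ge\omega$. The mechanism knows $\omega$ and $W$. For equal weights, $\omega=1$ and $W=N$.

**Definition 2.** Suppose an event changes the allocation from $\mathbf x$ to $\mathbf x'$. A user present both before and after is *disrupted* if $x'_{n,i}\ne x_{n,i}$ for some $i$. The *migration* is
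$$\sum_n\phi_n\frac{\sum_i|x'_{n,i}-x_{n,i}|}{\max\{x_n,x'_n\}},$$
where the sum is over the users present both before and after.

Each user contributes at most $2\phi_n$, so a lower bound on migration also bounds disruptions.

The following example is used throughout. A *pair of size $m$* consists of two servers. Each has $m$ units of a main resource and one unit of each of $P$ minor resources. There are $m$ blue and $m$ red users, eligible on these two servers only. A blue task needs one unit of the main resource. A red task needs this and also $1/(2m)$ of each minor resource. A *probe of type $p$* is a further user whose task needs only one unit of minor resource $p$. All weights are one.

**Proposition 1.** *Any mechanism that always satisfies Pareto optimality and sharing incentive has events with migration $\Omega(N)$, even for $K=M=2$.*

*Proof.* Take one pair with $P=1$ and at most one probe. Sharing incentive gives each red or blue user at least $2m/(2m+1)$ tasks. So each color has at least $m-\frac12$ tasks, and each of these users has at most two.

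Let the probe be eligible on the first server only. If red tasks run on the first server and blue tasks on the second, exchanging some of them benefits the probe and harms nobody. Hence one of the two is absent, and the first server runs at most $\frac12$ red tasks.

Now replace the probe by one eligible on the second server only. By symmetry the first server must run at least $m-1$ red tasks. These two events cause migration $\Omega(m)$. ∎

This applies to TSF and to exact proportional fairness, so some tolerance is unavoidable.

## 3 A ticket-based approach for allocation under churn

### 3.1 Problem formulation

Regard the cluster as $J\le KM$ resources $j=(i,r)$, each of capacity one. For a bundle $\mathbf b\in\mathbb R_+^J$, let $u_n(\mathbf b)$ be the number of tasks that user $n$ can run with it on its eligible servers. This function is continuous, nondecreasing, concave and homogeneous of degree one, and $u_n(\mathbf 1)=\gamma_n$. We write $\mathbf b_n$ for the bundle used by the tasks of user $n$, so that $x_n=u_n(\mathbf b_n)$.

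**Definition 3.** A feasible allocation with all $x_n>0$ is *$\varepsilon$-competitive* if there are prices $\lambda\ge0$ such that:

- **(C1)** every resource with a positive price has utilization at least $1-\varepsilon$;
- **(C2)** $\lambda\cdot\mathbf b_n\le(1+\varepsilon)\phi_n$ for every user $n$;
- **(C3)** $\phi_nu_n(\mathbf y)/x_n\le(1+\varepsilon)\,\lambda\cdot\mathbf y+\varepsilon$ for every user $n$ and every $\mathbf y\in[0,1]^J$.

This is an approximate market equilibrium with budgets $\phi_n$. The conditions hold for each user and each resource separately. In particular, a newcomer cannot be neglected until a periodic recomputation.

### 3.2 The properties of $\varepsilon$-competitive allocations

**Theorem 1.** *Let $\varepsilon\le1/4$. An $\varepsilon$-competitive allocation has the following properties.*

*(a) $u_n(\frac{\phi_n}{\phi_{n'}}\mathbf b_{n'})\le(1+6\varepsilon)x_n$ for all users $n,n'$.*

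*(b) No nonempty group $S$ of users can divide a fraction $\sum_{n\in S}\phi_n/\sum_n\phi_n$ of every resource so that each member runs more than $(1+6\varepsilon)x_n$ tasks.*

*Moreover, an allocation satisfying (1) with $\alpha=1$ is $\varepsilon$-competitive. If one resource is dominant for all eligible users at server $i$, such an allocation has $\tilde s_{n,i}\le(1+\varepsilon)^2\tilde s_{n',i}$ whenever $x_{n,i}>0$ and $n'\in\mathcal N_i$.*

The proof is in the appendix. Part (a) is approximate envy-freeness. Part (b) gives approximate sharing incentive when $S$ is one user, and approximate Pareto optimality when $S$ contains all users. The last statement is approximate bottleneck fairness.

### 3.3 The mechanism

Let $c>0$ be a sufficiently small absolute constant, and set
$$L=\log\frac{2JW}{\varepsilon},\qquad \xi=\frac\varepsilon4,\qquad k=\frac1\varepsilon\log\frac{2JW}{\xi},\qquad \Lambda=1+\log(8W),$$
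$$\eta=\frac{c\,\varepsilon^2}{L},\qquad Q=\Big\lceil\frac{24k}{\eta}\Big\rceil,\qquad T=\Big\lceil\frac{4Q\omega\Lambda}{\eta}\Big\rceil .$$

User $n$ owns $Q\phi_n$ *tickets*. Each ticket $\tau$ holds a bundle $\mathbf b_\tau\in[0,2]^J$ and contributes $\mathbf b_\tau/Q$ to its owner's allocation. Each server prices its resources from their loads alone:
$$\ell_j=\frac1Q\sum_\tau b_{\tau,j},\qquad \lambda_j=2We^{k(\ell_j-1)}. \tag{2}$$

Let $f(z)=z$ for $z\le1$ and $f(z)=1+\log z$ for $z\ge1$. For a ticket of user $n$, a bundle has *value* and *surplus*
$$v_n(\mathbf b)=f\big(4Wu_n(\mathbf b)/\gamma_n\big)\in[0,\Lambda],\qquad s_n(\mathbf b)=v_n(\mathbf b)-\lambda\cdot\mathbf b .$$
The ticket's *regret* is $\max_{\mathbf b\in[0,2]^J}s_n(\mathbf b)-s_n(\mathbf b_\tau)$, with prices held fixed.

> **Algorithm I.** After each event:
> 1. Delete the tickets of a departing user, or give an arriving user empty tickets.
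> 2. Make $T$ *moves*. In a move, a ticket of largest regret takes a bundle of largest surplus, and prices are updated by (2).
> 3. Put the resulting allocation into effect.

A best bundle is found by buying tasks on the cheapest servers first, up to $2\gamma_{n,i}$ on server $i$. Prices are positive, so it contains no unused resources. The states within step 2 are only computed, and need not be feasible.

**Theorem 2.** *Let $0<\varepsilon\le1/4$ and let the servers be fixed. After every event, Algorithm I produces an $\varepsilon$-competitive allocation and disrupts at most*
$$T=O\big(\omega\,\varepsilon^{-5}\log^4(JW/\varepsilon)\big)$$
*users. The same holds for any $J$ divisible resources and any continuous, nondecreasing, concave utilities that are homogeneous of degree one and have $u_n(\mathbf 1)>0$.*

The general form covers, for example, jobs spanning several servers and multi-path network flows.

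The proof, in the appendix, uses a potential function. Each move raises the potential by almost the largest regret at that time. By convexity, however, $j$ moves can raise it by little more than $j$ times the largest regret *before the first of them*. Thus no stretch of moves has an average regret much above the regret at its start. The following lemma turns this into a bound at a single instant. Its indices run backward in time.

**Lemma 1.** *Let $z_0,\dots,z_{H-1}>0$, $S_j=z_0+\dots+z_{j-1}$ and $\eta>0$. If $S_j\le(1+\eta)jz_j$ for $1\le j<H$, then $z_0\le H^{\eta}\,S_H/H$.*

*Proof.* By the hypothesis and Bernoulli's inequality,
$$S_{j+1}\ge S_j\Big(1+\frac1{(1+\eta)j}\Big)\ge S_j\Big(1+\frac1j\Big)^{1/(1+\eta)}.$$
Multiplying these inequalities gives $S_H\ge z_0H^{1/(1+\eta)}\ge z_0H^{1-\eta}$. ∎

## 4 Bounded migration and changing servers

If we measure migration, we can maintain the stronger conditions (1) with the optimal dependence on $\varepsilon$. We now also allow an event to be a server joining or leaving. A returning server counts as new.

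**Assumption 1.** When user $n$ arrives, the mechanism learns a number $\Gamma_n$ such that $\Gamma_n\le\gamma_n\le\rho\,\Gamma_n$ throughout its stay, where $\rho\ge1$ is known. If server $i$ ever joins or leaves, then $\sum_ny_{n,i}/\Gamma_n\le\omega/W$ for every feasible allocation $\mathbf y$ while it is present.

The second condition says that such a server supplies at most $\omega$ guaranteed shares $\Gamma_n/W$. Some such restriction is needed, since a departing server takes its tasks with it. For fixed servers the assumption holds with $\rho=1$.

Let $h=\varepsilon/12$. Let $\Theta$ be the least multiple of $h$ exceeding $\log(8\rho W)$, and let $\Lambda'=1+\Theta$. Each user spreads its weight over *options*:

- Option $(i,\theta)$, for an eligible server $i$ and $\theta\in\{0,h,\dots,\Theta\}$, has *rate* $\Gamma_ne^\theta/(8W)$. Each unit of weight placed there runs that many tasks on server $i$, and has value $1+\theta$.
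- The *idle* option runs nothing and has value zero.

Define a metric on options by
$$D\big((i,\theta),(i',\theta')\big)=\mathbb 1[i\ne i']+|\theta-\theta'|,\qquad D\big(\text{idle},(i,\theta)\big)=1+\theta .$$
Transferring weight $w$ from option $o$ to $o'$ has *transport cost* $wD(o,o')$.

> **Algorithm II.** Let $B=16\,\omega\Lambda'(2+\log W)/h$. After each event:
> 1. Make idle the weight of an arriving or departing user, or the weight on a departing server.
> 2. Transfer the weight of the users present so as to maximize total value, subject to the capacities and to a total transport cost of at most $B$.

Step 2 is a linear program of size polynomial in $N,K,M,1/\varepsilon$ and $\log(\rho W)$.

**Theorem 3.** *Let $0<\varepsilon\le1/4$ and let Assumption 1 hold. After every event, Algorithm II satisfies $\alpha$PF-VDS with $\alpha=1$ to accuracy $\varepsilon$. The migration at every event is at most*
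$$8B=O\big(\omega\,\varepsilon^{-1}\log(2W)\log(2\rho W)\big).$$

The proof is in the appendix.

## 5 Lower bounds

### 5.1 Competitive allocations

**Theorem 4.** *Let $0<\varepsilon\le1/320$. Consider any deterministic mechanism that maintains an $\varepsilon$-competitive allocation for unit weights and fixed servers.*

*(a) For each integer $P\ge1$ there is a sequence of events, with $M=P+1$ and at most $P2^P/\varepsilon$ users and servers each, in which some event disrupts more than $P/(200\varepsilon)$ users.*

*(b) There is an infinite sequence with $K=M=2$ and $O(1/\varepsilon)$ users in which, after the initial arrivals, every second event has migration at least $1/(6400\varepsilon)$.*

For $\varepsilon N\ge4$, taking $P=\lfloor\frac12\log_2(\varepsilon N)\rfloor$ gives $\Omega(\varepsilon^{-1}\log(\varepsilon N))$ disruptions. So the dependence on the size of the cluster in Theorem 2 cannot be removed. By Theorem 1, part (b) also applies to the task solved in Theorem 3.

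### 5.2 The other server-based mechanisms

**Theorem 5.** *For every $\alpha\in(1,\infty]$ there are constants $\varepsilon_\alpha,c_\alpha,\omega_\alpha>0$ with the following property. For every $K\ge2$ there is a cluster with $K$ servers, six resource types and $3K-2$ users with integer weights at most $\omega_\alpha$, in which each arrival or departure of one particular user forces migration at least $c_\alpha K$. This holds for any allocations satisfying $\alpha$PF-VDS (PS-DSF if $\alpha=\infty$) to accuracy $\varepsilon_\alpha$, even if the future is known.*

Both theorems are proved in the appendix. Table 1 collects the results.

**Table 1.** Worst-case cost of one event, for bounded weights and fixed servers.

| Requirement | Measure | Upper bound | Lower bound |
|---|---|---|---|
| Exact Pareto optimality and sharing incentive | migration | $O(N)$ | $\Omega(N)$ |
| $\varepsilon$-competitive | disruptions | $O(\varepsilon^{-5}\log^4(KMN/\varepsilon))$ | $\Omega(\varepsilon^{-1}\log(\varepsilon N))$ |
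| $\alpha=1$, accuracy $\varepsilon$ | migration | $O(\varepsilon^{-1}\log^2N)$ | $\Omega(1/\varepsilon)$ |
| $1<\alpha\le\infty$, accuracy $\varepsilon_\alpha$ | migration | $O(N)$ | $\Omega(N)$ |

## 6 Conclusion

A heterogeneous cluster with divisible tasks and bounded weights can be kept nearly fair and efficient indefinitely, while each arrival or departure disrupts only polylogarithmically many users. The parameter $\alpha$ of [1] also turns out to govern stability under churn. Among the values $\alpha\ge1$, only $\alpha=1$ can be maintained to every constant accuracy with sublinear migration.

Our bounds on migration match up to logarithmic factors, but our bounds on disruptions do not. The constants are large, and we have not evaluated the algorithms on traces. Both algorithms use a central step, and it is open whether the same worst-case guarantees are possible without one.

## Appendix

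**Proof of Theorem 1.** By (C3), (C2) and $\phi_{n'}\ge1$,
$$\phi_nu_n(\mathbf b_{n'})/x_n\le\big((1+\varepsilon)^2+\varepsilon\big)\phi_{n'}.$$
Homogeneity gives (a).

By (C1) and (C2), $\sum_j\lambda_j\le\frac{1+\varepsilon}{1-\varepsilon}\sum_n\phi_n$. Let $(\mathbf y_n)_{n\in S}$ be a division as in (b). Summing (C3) gives
$$\sum_{n\in S}\phi_n\frac{u_n(\mathbf y_n)}{x_n}\le\Big(\frac{(1+\varepsilon)^2}{1-\varepsilon}+\varepsilon\Big)\sum_{n\in S}\phi_n\le(1+6\varepsilon)\sum_{n\in S}\phi_n,$$
which proves (b).

For $\alpha=1$ we have $m_{n,i}=\phi_n/x_n$. The two inequalities in (1) then give (C3) and (C2), and (C1) is immediate.

If server $i$ has a common dominant resource, then $\sum_nx_{n,i}/\gamma_{n,i}\le1$. Any saturated resource must therefore be dominant for every user running there. So $x_{n,i}>0$ implies
$$\gamma_{n,i}\pi_{n,i}=\sum_r\lambda_{i,r}\ge\gamma_{n',i}\pi_{n',i}.$$
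Since $\gamma_{n,i}m_{n,i}=1/\tilde s_{n,i}$, the last claim follows from (1). ∎

**Proof of Theorem 2.** Only owners of moved tickets are disrupted, so there are at most $T$ disruptions. Since $k=O(L/\varepsilon)$ and $\Lambda=O(L)$, we have $T=O(\omega L^4/(c^2\varepsilon^5))$. It remains to show that the allocation is $\varepsilon$-competitive. We use only the properties of $u_n$ listed in the theorem.

Regard absent users as holding empty tickets, and define
$$\Psi=\sum_\tau v_{n(\tau)}(\mathbf b_\tau)-\frac Qk\sum_j\lambda_j,$$
where $n(\tau)$ owns $\tau$. Let $\sigma$ be the largest regret among tickets of users present, or zero if there are none. Emptying the tickets of one user lowers $\Psi$ by at most $Q\omega\Lambda$, since prices can only fall.

*Step 1: an upper bound on gains.* The function $\frac Qk\sum_j\lambda_j$ is convex in the bundles, and its gradient with respect to each $\mathbf b_\tau$ is $\lambda$. So if $q$ tickets of users present are given arbitrary new bundles, the new potential $\Psi'$ satisfies
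$$\Psi'-\Psi\le\sum_\tau\big[s_{n(\tau)}(\mathbf b'_\tau)-s_{n(\tau)}(\mathbf b_\tau)\big]\le\sigma q. \tag{3}$$

*Step 2: the gain of a move.* Since $zf'(z)\le1$,
$$v_n(t\mathbf b)\ge v_n(\mathbf b)+\log t\qquad(0<t\le1). \tag{4}$$
Let a move replace $\mathbf b$ by $\mathbf b'$. Comparing $\mathbf b'$ with $t\mathbf b'$ as $t\to1$ gives $\lambda\cdot\mathbf b'\le1$. Comparing $\mathbf b$ with $\mathbf b/2$ gives $\lambda\cdot\mathbf b\le2\sigma+2$.

Each exponent in (2) changes by at most $\kappa=2k/Q\le\eta/12$. We have $e^y\le1+y+y^2$ for $|y|\le1$, so $\frac Qk\sum_j\lambda_j$ rises by at most
$$\lambda\cdot(\mathbf b'-\mathbf b)+\kappa\,\lambda\cdot(\mathbf b+\mathbf b').$$
Hence the move raises $\Psi$ by at least
$$\sigma-\kappa(2\sigma+3)\ge(1-\eta/4)(1+\sigma)-1. \tag{5}$$

*Step 3: windows.* Consider a stretch of the execution that starts with largest regret $\sigma^*$ and contains $q$ moves and $e$ events. In its final state, empty the tickets of the users who arrived during the stretch.

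The resulting state differs from the initial one only on tickets of users present initially. There are at most $q+Q\omega e$ such differences, and also at most $QW$. Each departure, and each user emptied at the end, lowers $\Psi$ by at most $Q\omega\Lambda$. By (3), the total gain $G$ of the $q$ moves satisfies
$$G\le\sigma^*\min\{q+Q\omega e,\;QW\}+Q\omega\Lambda e. \tag{6}$$

*Step 4: $\sigma\le\xi^2$ after each event has been processed.* We use induction over events. Extend the history backward by fictitious events and moves in the empty cluster, for which $\sigma=0$ and (5) holds trivially.

After the current event, imagine one extra move, numbered $0$. Number the earlier moves $1,2,\dots$ backward. Let $z_j$ be one plus the largest regret just before move $j$, and let $S_j=z_0+\dots+z_{j-1}$.

For $j\ge1$, the stretch from move $j$ to move $0$ has $j+1$ moves and at most $j/T$ events. We have $\Lambda\ge1$ and $Q\omega\Lambda/T\le\eta/4$. So (5) and (6) give
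$$(1-\eta/4)S_{j+1}-(j+1)\le(j+1)(z_j-1)+\tfrac\eta4\,jz_j .$$
Substituting $S_{j+1}=S_j+z_j$ gives $(1-\eta/4)S_j\le(1+\eta/2)jz_j$. As $\eta\le1$, it follows that $S_j\le(1+\eta)jz_j$.

Next take the stretch that begins just before the $W$-th most recent event. It has $W$ events and $H=WT+1$ moves, and $\sigma^*\le1$ by induction. Now (5) and (6) give
$$(1-\eta/4)S_H-H\le QW+Q\omega\Lambda W\le\eta H/2,$$
so $S_H/H\le1+\eta$. By Lemma 1,
$$z_0\le(1+\eta)H^\eta\le e^{\eta(1+\log H)}.$$
Here $\log H=O(L+\log(1/c))$. A small enough absolute constant $c$ therefore makes $\eta(1+\log H)\le\xi^2/2$. Then $z_0\le1+\xi^2$, as claimed.

*Step 5: small regret implies competitiveness.* Let $\bar{\mathbf b}=\mathbf b_n/\phi_n$ be the average of the tickets of user $n$. Since $s_n$ is concave,
$$s_n(\mathbf b)\le s_n(\bar{\mathbf b})+\xi^2\qquad\text{for all }\mathbf b\in[0,2]^J. \tag{7}$$
Take $\mathbf b=(1-\xi)\bar{\mathbf b}$. By (4) and $-\log(1-\xi)\le\xi+\xi^2$, we get $\lambda\cdot\bar{\mathbf b}\le1+2\xi$. This gives (C2), and also
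$$\sum_j\lambda_j\ell_j\le(1+2\xi)W<2W .$$
By (2), every load is then below one. So the allocation is feasible, and $\bar{\mathbf b}\le\mathbf 1$.

The resources with load below $1-\varepsilon$ have total price at most $2JWe^{-k\varepsilon}=\xi$. Consequently
$$\sum_j\lambda_j\le\frac{(1+2\xi)W}{1-\varepsilon}+\xi\le2W.$$

Concavity and homogeneity make $u_n$ superadditive. Suppose that $4Wu_n(\bar{\mathbf b})/\gamma_n\le1$. Adding $\mathbf 1/(4W)$ to $\bar{\mathbf b}$ would raise its value by at least $f(2)-f(1)=\log2$, at a cost of at most $1/2$. This contradicts (7). Hence $x_n>0$, and $\bar{\mathbf b}$ lies in the logarithmic range of $f$.

Let $\mathbf y\in[0,1]^J$, and put $t=u_n(\mathbf y)/u_n(\bar{\mathbf b})=\phi_nu_n(\mathbf y)/x_n$. If $t\ge\xi$, apply (7) to $\bar{\mathbf b}+(\xi/t)\mathbf y$:
$$\log(1+\xi)-(\xi/t)\,\lambda\cdot\mathbf y\le\xi^2,\qquad\text{so}\qquad t\le\frac{\lambda\cdot\mathbf y}{1-2\xi}.$$

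Finally, obtain $\lambda'$ from $\lambda$ by setting to zero the prices of resources with load below $1-\varepsilon$. Then $\lambda'$ satisfies (C1) and (C2). Whether or not $t\ge\xi$,
$$t\le\frac{\lambda'\cdot\mathbf y+\xi}{1-2\xi}\le(1+\varepsilon)\,\lambda'\cdot\mathbf y+\varepsilon,$$
which is (C3). ∎

**Proof of Theorem 3.** A *state* $\mu$ specifies how each user spreads its weight, with absent users idle. Let $V(\mu)$ be its total value. Let $D(\mu,\nu)$ be the least transport cost between two states, which is a metric.

*Step 1: duality.* Take optimal multipliers for the linear program: $\lambda$ for the capacities and $\sigma\ge0$ for the budget. The *cost* of an option on server $i$ is its rate times $\pi_{n,i}$. Its surplus $s(o)$ is its value minus its cost.

By complementary slackness, weight that starts at $o_0$ ends only at options maximizing $s(\cdot)-\sigma D(o_0,\cdot)$. By the triangle inequality, every option $o$ in use satisfies
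$$s(o')-s(o)\le\sigma D(o,o')\qquad\text{for all options }o'\text{ of the same user}. \tag{8}$$

The new state $\mu$ has total cost $\sum_{i,r}\lambda_{i,r}$, and no feasible state costs more. Hence
$$V(\nu)-V(\mu)\le\sigma D(\mu,\nu)\qquad\text{for every currently feasible }\nu. \tag{9}$$
Staying at $o_0$ was allowed, so each transfer gains surplus at least $\sigma$ times its transport cost. The budget is exhausted if $\sigma>0$. Thus step 2 of the algorithm raises $V$ by at least $\sigma B$.

*Step 2: $\sigma\le h$.* Every non-idle rate is at least $\Gamma_n/(8W)$. By Assumption 1, a server that joins or leaves never carries more than $8\omega$ of weight. Idling the weight of one user, or of one such server, therefore loses value at most $\eta'B$ and has transport cost at most $\eta'B$, where
$$\eta'=\frac{8\omega\Lambda'}{B}=\frac{h}{2(2+\log W)} .$$

Number the events backward from the current one, $0$, padding with fictitious events as before. Let $\mu_j$ and $\sigma_j$ be the state and multiplier after event $j$.

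Obtain $\nu$ from $\mu_0$ by idling the weight of all users and servers that arrived after event $j$. Then $\nu$ was feasible just after event $j$, and
$$V(\nu)-V(\mu_j)\ge B\sum_{l<j}\sigma_l-j\eta'B,\qquad D(\mu_j,\nu)\le j(1+\eta')B .$$
With $z_j=1+\sigma_j$, inequality (9) becomes $S_j\le(1+\eta')jz_j$.

Since $0\le V\le W\Lambda'$, we also have $B\sum_{l<W}\sigma_l\le W\Lambda'+W\eta'B$. So $S_W/W\le1+2\eta'$. Lemma 1 gives
$$1+\sigma_0\le(1+2\eta')W^{\eta'}\le e^{h/2}\le1+h .$$

*Step 3: conditions (1).* Compare a non-idle option in use with the one a level below it, or with the idle option if $\theta=0$. By (8), its cost is at most
$$\frac{(1+h)h}{1-e^{-h}}\le1+3h.$$
Hence $\sum_i\gamma_{n,i}\pi_{n,i}\le\sum_{i,r}\lambda_{i,r}\le2W$ for every user $n$. Some eligible server thus has $\pi_{n,i}\le2W/\Gamma_n$, and option $(i,0)$ has surplus at least $3/4$. By (8), no user present has idle weight.

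Let $r_n$ be the least rate used by user $n$. Since $r_n\le x_n/\phi_n\le\rho\Gamma_n$, this option is below the top level. Comparing it with the level above shows that it costs at least
$$\frac{(1-h)h}{e^h-1}\ge1-2h.$$
Comparing it with the same level on other servers then gives $r_n\pi_{n,i}\ge1-3h$ for every eligible $i$.

It follows that all rates used by $n$, and their average $x_n/\phi_n$, lie between $r_n$ and $\frac{1+3h}{1-3h}r_n$. Therefore $\pi_{n,i}x_n/\phi_n\ge1-3h$ on every eligible server, and
$$\pi_{n,i}x_n/\phi_n\le\frac{(1+3h)^2}{1-3h}\le1+10h\qquad\text{if }x_{n,i}>0 .$$
Since $h=\varepsilon/12$, this proves (1).

*Step 4: migration.* Consecutive states are at distance at most $(1+\eta')B\le2B$. For a continuing user, all rates in both states are at most $2\max\{x_n,x'_n\}/\phi_n$. Transferring weight $w$ from $o$ to $o'$ changes its task vector, in $\ell_1$ norm, by at most $2wD(o,o')$ times the larger of the two rates. So the migration is at most four times the distance, which is at most $8B$. ∎

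For Theorem 4 we need a lemma on the pairs of Section 2.2. Let $R$ be the number of red tasks on the first server and $U$ the number of blue tasks on the second. Let $\lambda^*$ be the total price of the minor resources on the first server.

**Lemma 2.** *Let $\varepsilon\le1/40$. In an $\varepsilon$-competitive allocation, every pair of size $m$ satisfies the following.*

*(i) Each red or blue user runs at most three tasks.*

*(ii) If no probe is eligible on either server, the servers can be ordered so that $R,U\ge0.4m$.*

*(iii) If no probe is eligible on the second server, then $\lambda^*\min\{R,U\}\le16\varepsilon m^2$.*

*Proof.* Let $\pi$ be the lower of the two task prices of a red or blue user $n$. Apply (C3) to $x_n/2\le m$ tasks at that price, and use (C2):
$$1-3\varepsilon\le\pi x_n\le\lambda\cdot\mathbf b_n\le1+\varepsilon. \tag{10}$$
So users of one color have totals within a factor $1.11$ of each other. Their sum is at most $2m$, which gives (i).

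Red tasks use at most half of any minor resource. By (C1), minor resources are free on a server without probes. In case (ii) both colors therefore face the same prices. These are positive by (10), so each server runs at least $0.975m$ tasks. By (10) again, the red total lies between $0.9m$ and $1.1m$. Call first the server with more red tasks. Then $R\ge0.45m$ and $U\ge0.975m-0.55m\ge0.4m$.

For (iii), let $\pi_1,\pi_2$ be the blue task prices. The red prices are $\pi_1+q$ and $\pi_2$, where $q=\lambda^*/(2m)$. By (10), each user pays at most $4\varepsilon$ more than it would at its lower price. Hence
$$R\,(\pi_1+q-\pi_2)^+\le4\varepsilon m,\qquad U\,(\pi_2-\pi_1)^+\le4\varepsilon m .$$
The two positive parts sum to at least $q$, so $q\min\{R,U\}\le8\varepsilon m$. ∎

**Proof of Theorem 4.** (a) Let $t=\lfloor P/(200\varepsilon)\rfloor\ge1$, and suppose that no event disrupts more than $t$ users. Take $2t\cdot2^P$ pairs of size one, and let their red and blue users arrive. Order each pair as in Lemma 2(ii), and call all pairs *live*.

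Run phases $p=1,\dots,P$. A phase that starts with $q$ live pairs introduces $q/(2t)$ probes of type $p$. Each is eligible on the first servers of these $q$ pairs. The phase disrupts at most $q/2$ users, so we can keep live exactly $q/2$ pairs whose users were not disrupted.

At the end $2t$ pairs are live, and each still has $R,U\ge0.4$. The probes of phase $p$ share $q$ units of capacity, so one of them runs at most $2t$ tasks. Minor resource $p$ on the first servers of the final live pairs would give it $2t$ tasks. By (C3), this bundle costs at least $\frac{1-\varepsilon}{1+\varepsilon}\ge\frac12$.

Summing over $p$ shows that some live pair has $\lambda^*\ge P/(4t)$. Lemma 2(iii) then gives $t\ge P/(160\varepsilon)$, a contradiction. The numbers of users and of servers are each at most $6t\,2^P\le P2^P/\varepsilon$.

(b) Take one pair of size $m=\lfloor1/(320\varepsilon)\rfloor$ with $P=1$, ordered as in Lemma 2(ii). Add a probe eligible on the first server only. It runs at most one task, so (C3) gives $\lambda^*\ge1/2$. By Lemma 2(iii),
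$$\min\{R,U\}\le32\varepsilon m^2\le0.1m.$$
By Lemma 2(i), the migration is at least $0.3m/3\ge1/(6400\varepsilon)$. Remove the probe, reorder the pair, and repeat. ∎

**Proof of Theorem 5.** We build a chain along which one bit propagates. Let $\beta>0$ be small. Set $g=(\beta/2)^{1/(\alpha-1)}$ for finite $\alpha$ and $g=\beta$ for $\alpha=\infty$, and let $\varepsilon=\beta g$. Asymptotic notation refers to $\beta\to0$ with $\alpha$ fixed, and is uniform along the chain.

*The cluster.* The servers are $0,\dots,K-1$. The six resources form two triples. Even servers own the first triple and odd servers the second. A server has capacity $1$ in each resource of its own triple and $3/g$ in the others. For each $i\ge1$ there are three users:

- $A_i$ and $A'_i$ are eligible on server $i$ only. They demand $(1,0,0)$ and $(0,1,0)$, respectively, of its triple.
- $C_i$ is eligible on servers $i-1$ and $i$. It demands $(1,\beta,0)$ of the triple of server $i$, and $(\beta,0,1/g)$ of the other triple.

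A *trigger* user is eligible on server $0$ only, and demands $(0,0,1)$ of its triple.

User $C_i$ has $\gamma=1$ at server $i$ and $\gamma=g$ at server $i-1$. All other users have $\gamma=1$. Resources outside a server's own triple are never saturated, so below we number only its own, $1$ to $3$.

Put $\bar t=(1+g)/2$ and $\bar y=1-\beta/2$. Give $C_i$ weight $1$ and the trigger weight $4$. Give $A_i$ and $A'_i$ weights $\phi$ and $\phi'$, where
$$(2\phi)^\alpha=\beta(\phi'/\bar y)^\alpha=\tfrac12\,\bar t^{-\alpha}\quad(\alpha<\infty),\qquad\quad \phi=\frac g{2\bar t},\ \ \phi'=\frac{\bar y}{\bar t}\quad(\alpha=\infty).$$
Definition 1 is invariant under scaling all weights. We may therefore scale them and round to integers with relative error at most $\varepsilon$. This only adds to the $O(\varepsilon)$ terms below.

Let $C_i$ run $\frac12+a_i$ tasks on server $i$ and $w_i=\frac g2+e_i$ tasks on server $i-1$, with total $t_i$. Feasibility gives $|e_i|\le g/2$. Set $w_K=0$. The conditions for $A_i$ and $A'_i$ force resources 1 and 2 of server $i$ to be saturated. So their totals $y_i$ and $y'_i$ satisfy
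$$2y_i=1-2a_i-2\beta w_{i+1},\qquad \frac{y'_i}{\bar y}=1-\frac{\beta a_i}{\bar y},\qquad \frac{t_i}{\bar t}=1+\frac{a_i+e_i}{\bar t}. \tag{11}$$
We claim that $w_i\in\{0,g\}$ implies $w_{i+1}=w_i$, for $1\le i\le K-2$.

*Finite $\alpha$.* Apply (1) to $A_i$ and $A'_i$. Up to factors $1+O(\varepsilon)$,
$$\lambda_{i,1}=\tfrac12\bar t^{-\alpha}(2y_i)^{-\alpha},\qquad \beta\lambda_{i,2}=\tfrac12\bar t^{-\alpha}(y'_i/\bar y)^{-\alpha}.$$
For $C_i$ at server $i$, the ratio of task price to marginal utility is thus $(1+O(\varepsilon))E$, where
$$E=\tfrac12(t_i/\bar t)^\alpha\big[(2y_i)^{-\alpha}+(y'_i/\bar y)^{-\alpha}\big].$$
By (11), $E$ is increasing in $a_i$, and $\log E=\alpha(3a_i+2e_i)+o(g)$ for $|a_i|\le g$.

The first inequality in (1) forces $a_i>-g$. So $C_i$ runs on server $i$, and the second inequality forces $a_i<g$. Together they give $a_i=-\frac23e_i+o(g)$, and hence
$$t_i/\bar t=1+\tfrac23e_i+o(g),\qquad 2y_i=1+\tfrac43e_i+o(g).$$

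At server $i$, user $C_{i+1}$ has marginal utility $g^{\alpha-1}t_{i+1}^{-\alpha}=\frac\beta2t_{i+1}^{-\alpha}$ and task price $\beta\lambda_{i,1}+\lambda_{i,3}/g$. The ratio of $\beta\lambda_{i,1}$ to this marginal utility is
$$1+\tfrac\alpha3(2e_{i+1}-4e_i)+o(g).$$
If $w_i=g$, the ratio is at most $1-\alpha g/3+o(g)$. Then (1) requires $\lambda_{i,3}>0$, so resource 3 is saturated and $w_{i+1}=g$. If $w_i=0$, the ratio is at least $1+\alpha g/3-o(g)$, and (1) requires $w_{i+1}=0$.

*PS-DSF.* At server $i$, the weighted shares of $A_i$, $A'_i$, $C_i$ and $C_{i+1}$ are, in order,
$$2\bar ty_i/g,\qquad \bar ty'_i/\bar y,\qquad t_i,\qquad t_{i+1}/g .$$
If $C_i$ runs on server $i$, the condition for $A'_i$ gives $t_i\le(1+O(\varepsilon))\bar ty'_i/\bar y$. Whether or not it runs there, $t_i\le1$ and $y_i\ge1/3$. The share of $A_i$ then far exceeds $t_i$, so only resource 2 can block $C_i$.

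This gives the reverse inequality. In particular $t_i>g$, so $C_i$ does run on server $i$, and $t_i/\bar t=(1+O(\varepsilon))y'_i/\bar y$. By (11),
$$a_i=-e_i+o(g),\qquad t_i/\bar t=1+o(g),\qquad 2y_i=1+2e_i+o(g).$$
The share of $A_i$ is thus $1+2e_i+o(g)$ times that of $C_{i+1}$. If $w_i=g$, resource 1 cannot block $C_{i+1}$, so resource 3 is saturated and $w_{i+1}=g$. If $w_i=0$, resource 1 can block $A_i$ only if $w_{i+1}=0$. This proves the claim.

*The trigger.* When the trigger is absent, $C_1$ is alone on server $0$ and must saturate a resource there. So $w_1=g$.

Suppose it is present, and recall that $t_1=\frac12+o(1)$. For finite $\alpha$, its condition gives $\lambda_{0,3}\ge4^\alpha/2$, while $C_1$ has marginal utility $O(\beta)$ at server $0$. For PS-DSF, the trigger's share is $O(1)$, while that of $C_1$ is $t_1/g$. In both cases $w_1=0$.

Fix a sufficiently small $\beta$. Each arrival or departure of the trigger switches all of $w_1,\dots,w_{K-1}$ between $0$ and $g$. Since $t_i\le1$ and the integer weights are at least one, the migration is at least $g(K-1)\ge gK/2$. ∎
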